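# Near-minimax Haar bases on arbitrary networks through bottom-up merging

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that on every connected, weighted, undirected network with $N$ vertices, and for every $1\le p\le\infty$, there is a Haar basis in which soft thresholding is minimax, within a factor $O(\log^8N)$, over the signals whose weighted edge differences lie in an $\ell_p$ ball. The noise is white Gaussian with known variance, and one basis serves all radii. The result covers total variation, first-order Sobolev and Hölder classes. It also holds for monotone signals of bounded range on any partial order. The basis is built bottom-up in randomized polynomial time, and the construction determines the minimax risk up to logarithmic factors. Our main tool replaces any random Haar basis by a single one that is nearly as good for all signals at once. The dependence on $p$ is necessary: for any two exponents, there are weighted networks on which every Haar basis loses a power of $N$ for one of them.

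## I. INTRODUCTION

On an interval, wavelet thresholding comes within logarithmic factors of the best possible estimator over the standard smoothness classes [7]. This fact is a large part of the case for wavelets, and many constructions have sought to carry it over to networks. A general network, however, has no dimension and no dyadic cubes, and its minimax risk is usually unknown. Does every network have a Haar basis that is nearly optimal for its smooth signals? If so, can we find it?

Kang, Fryzlewicz, Chu, Kramer and Kolaczyk [16] build a Haar basis by tail-greedy merging of vertices and bound its risk for piecewise-constant signals. They anticipate an extension to Hölder smoothness, and they leave open how topology, basis and signal should be matched.

In this work we answer both questions affirmatively for the whole scale of first-order $\ell_p$ smoothness classes. We assume nothing about degrees, volume growth or spectrum. The benchmark is the best of all estimators on the given network, rather than a worst case over networks. We also show that topology alone cannot determine the right Haar basis, since different exponents may require incompatible hierarchies.

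### A. Related work

Tail-greedy merging is due to Fryzlewicz [11]. Gavish, Nadler and Coifman [12] analyze Haar bases when smoothness is measured by the tree itself, and Erb [9] studies trees adapted to a given signal. Sharpnack, Krishnamurthy and Singh [23] obtain sparsity for piecewise-constant signals from spanning trees. Padilla et al. [19] reduce total variation denoising to a chain through a depth-first ordering. Their rate is optimal on bounded-degree trees but not on grids, which are treated in [14], [22]. Monotone signals on lattices and graphs are studied in [5], [13].

For $p=2$, Pinsker's estimator [20] is rate-optimal in the Laplacian eigenbasis. For $p\ge2$, near-optimal linear estimators follow from Juditsky and Nemirovski [15]. Neither result gives a Haar basis. For $p=1$, the cut-preserving trees of Räcke [21] are the closest structural result. Neykov [18] characterizes minimax rates over bounded convex sets by local entropy, without an efficient algorithm. We know of no published polynomial-time estimator that is near-minimax on every network when $1<p<2$, or on every partial order.

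Several of our ingredients have precedents. Our convex programs use spreading metrics [10]. Kelner, Lee, Price and Teng [17] turn such metrics into disjoint test functions to bound eigenvalues, and we use that idea, with ball growing [2], to bound risks. Our rounding theorem is a multiscale, real-valued counterpart of thin-tree rounding [1] and of spanning paths with few crossings [4].

Section II gives the construction and Section III its guarantees. Section IV draws some consequences, Section V lists open problems, and Section VI contains the proofs.

## II. A BOTTOM-UP HAAR TRANSFORM

Let $V$ have $N\ge2$ elements and put $L=\lceil\log_2(4N)\rceil$. The Euclidean norm is $\|\cdot\|$. The letters $C,c$ denote positive absolute constants, independent in particular of $p$.

A binary tree with leaf set $V$ defines a *Haar basis*. It consists of the normalized constant vector and, for each internal node whose children have leaf sets $A$ and $B$, the vector
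$$\sqrt{\frac{|A||B|}{|A|+|B|}}\left(\frac{\mathbf 1_A}{|A|}-\frac{\mathbf 1_B}{|B|}\right).$$
The *balanced* Haar basis of an ordering of $V$ is obtained by recursive bisection.

We consider two kinds of signal class $F(R)$, $R>0$. Each comes with an exponent $q$ and a set $\mathcal M$ of pseudometrics on $V$.

**(S) Smooth signals.** Let $(V,E)$ be a connected undirected graph with weights $w_{xy}>0$, and let $1\le p\le\infty$. Put
$$\|f\|_{w,p}=\big\|\big(w_{xy}|f(x)-f(y)|\big)_{xy\in E}\big\|_{\ell_p},\qquad F(R)=\{f:\|f\|_{w,p}\le R\}.$$
Here $q=\min(p,2)$, and $\mathcal M$ consists of the pseudometrics $d$ with $\|(w_{xy}d(x,y))_{xy\in E}\|_{\ell_p}\le1$.

**(M) Monotone signals.** Let $\preceq$ be a partial order on $V$, and let $F(R)$ consist of the nondecreasing $f$ with $\max f-\min f\le R$. Here $q=1$. The set $\mathcal M$ consists of the pseudometrics $d\le1$ for which some $h:V\to[0,1]$ satisfies $d(x,y)\le h(y)-h(x)$ whenever $x\preceq y$.

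In both cases $F(R)$ is convex, and $|f(x)-f(y)|/R$ belongs to $\mathcal M$ for every $f\in F(R)$. The set $\{d^q:d\in\mathcal M\}$ is compact and convex. In case (S), convexity follows from Minkowski's inequality, since $1\le q\le p$.

Put $s_j=60L2^j$. Let $J$ be the largest $j\ge1$ with $s_j\le N$, or $J=0$ if there is none. A *kernel at scale $s$* is a symmetric nonnegative $V\times V$ matrix with row sums one and entries at most $1/s$. It spreads each vertex over at least $s$ potential partners.

The construction has four steps.

1) **Compute kernels.** For each $1\le j\le J$, put $s=s_j$ and start with mass $\mu(x)=1$ at every vertex. Write $n=\sum_x\mu(x)$.

   a) While $n\ge2s$, perform the following *round*. Let $\mathcal K$ be the set of symmetric nonnegative matrices $K$ whose row sums $r(x)$ satisfy
   $$r(x)\le\mu(x),\qquad\sum_xr(x)=n/2,\qquad K(x,y)\le r(x)/s.$$
   This polytope contains $\mu\mu^\top/(2n)$. Define $\gamma\ge0$ by
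   $$\frac n2\gamma^q=\min_{K\in\mathcal K}\ \max_{d\in\mathcal M}\ \sum_{x,y}K(x,y)d(x,y)^q.\tag{1}$$
   Choose a minimizer, record $(s,n,\gamma)$, and replace $\mu$ by $\mu-r$.

   b) Once $s\le n<2s$, add the closing matrix $\mu\mu^\top/n$ to the sum of the chosen minimizers. The result $K_j$ is a kernel at scale $s_j$.

2) **Sample centres.** Put $Z_0=V$ and $a_0(x,z)=\mathbb I\{x=z\}$. For $1\le j\le J$, let $Z_j$ be a list of $k_j=\lceil N/2^j\rceil$ independent uniform vertices. Repeated vertices count as different centres. Define
$$a_j(x,z)=\frac{K_j(x,z)}{\sum_{z'\in Z_j}K_j(x,z')}.$$
For $z\in Z_j$, $j\ge0$, put $M_z=\sum_xa_j(x,z)$. If a denominator vanishes, output the balanced Haar basis of an arbitrary ordering.

3) **Merge.** Independently, each $z\in Z_j$ with $j<J$ chooses a parent $z^+\in Z_{j+1}$ according to
$$\mathbb P(z^+=z')=\frac1{M_z}\sum_xa_j(x,z)\,a_{j+1}(x,z').\tag{2}$$
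The cluster $A_z\subseteq V$ consists of the level-zero descendants of $z$. It may be empty.

4) **Form the basis.** Order $V$ depth-first, so that every cluster is an interval. Output the balanced Haar basis $\Psi$ of this ordering.

**Algorithm 1** Haar basis for a signal class

```
Input: a class of type (S) or (M)
1: for j = 1 to J do
2:    Build K_j, assigning half of the remaining mass per round by (1).
3:    Sample the centres Z_j.
4:    Merge the clusters of level j-1 by choosing parents from (2).
5: end for
6: Order the vertices depth-first and bisect recursively.
```

Step 1 is tail-greedy in spirit: each round assigns the half of the mass that is cheapest to merge and postpones the rest. The cost is a worst case over pseudometrics representing the signal class. Unlike the clusters of [16], ours need not be connected.

There are at most $L^2$ convex programs (1), each with $O(N^2)$ variables and $O(N^3)$ constraints. Solving them within a factor of two changes only the constants below. By the ellipsoid method, the construction takes time polynomial in the input size. It is performed once, without seeing the signal. Each subsequent transform takes $O(N)$ operations.

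## III. DENOISING GRAPH SIGNALS

We observe $Y(v)=f(v)+\epsilon(v)$, with independent $N(0,1)$ errors. Any other known variance reduces to this case by rescaling $R$. The minimax risk is
$$m(R)=\inf_{\tilde f}\ \sup_{f\in F(R)}\mathbb E\|\tilde f-f\|^2.$$
Since $F(R)$ contains all constant signals, $m(R)\ge1$.

The *ideal risk* of $f$ in an orthonormal basis $\Psi$ is
$$I_\Psi(f)=\sum_{\psi\in\Psi}\min\{\langle f,\psi\rangle^2,1\}.$$
Let $\hat f_\Psi$ soft-threshold the coefficients of $Y$ at $\sqrt{2\log N}$. Donoho and Johnstone [6, Theorem 1] proved that, for every $f$,
$$\mathbb E\|\hat f_\Psi-f\|^2\le(2\log N+1)\big(1+I_\Psi(f)\big).\tag{3}$$

Give each recorded triple $(s,n,\gamma)$ the score
$$S(R)=\begin{cases}\dfrac ns\min\{(\sqrt s\,R\gamma)^q,1\}&\text{in case (S)},\\[2mm] n\min\{aR\gamma,a^2\},\quad a=\min\{R,s^{-1/2}\},&\text{in case (M)}.\end{cases}$$
Let $\Gamma(R)$ be one plus the largest score, with $\Gamma(R)=1$ if there are no rounds.

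**Theorem III.1.** *Consider any class of type (S) or (M). For all $R>0$,*
$$cL^{-2}\,\Gamma(R)\le m(R)\le CL^6\,\Gamma(R).$$
*With probability at least $1-1/N$, the basis $\Psi$ returned by Algorithm 1 satisfies, simultaneously for all $R>0$,*
$$\sup_{f\in F(R)}I_\Psi(f)\le CL^7m(R),\qquad\sup_{f\in F(R)}\mathbb E\|\hat f_\Psi-f\|^2\le CL^8m(R).$$

The expectation is over the noise only. Thus the signal may be chosen after the basis is known.

The theorem rests on a guarantee for steps 2–4 that involves no signal class. For kernels $K_j$ at scales $s_j$, define
$$D(f)=1+\max_{1\le j\le J}\sum_{x,y}K_j(x,y)\min\{(f(x)-f(y))^2,\,1/s_j\},$$
where an empty maximum is zero.

**Theorem III.2.** *(a) For any such kernels, with probability at least $1-1/N$, steps 2–4 return a basis satisfying*
$$I_\Psi(f)\le CL^4D(f)\qquad\text{for all }f\in\mathbb R^V.$$
*(b) For every random Haar basis $T$ on $V$, there is a single balanced Haar basis $\Psi$ such that*
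$$I_\Psi(f)\le CL^4\big(1+\mathbb E\,I_T(f)\big)\qquad\text{for all }f\in\mathbb R^V.$$

Part (b) says that Haar bases can be averaged at polylogarithmic cost. This explains why a search over trees can be replaced by convex optimization.

On an interval, one Haar basis serves every $p$. This fails on networks. Call an estimator a *shrinkage rule* in a basis if each estimated coefficient lies between zero and the corresponding observed coefficient.

**Theorem III.3.** *Let $1\le p<p'\le\infty$, $\kappa=(1/p-1/p')/4$, and $N=n^2$ with $n\ge2$. There are a connected weighted network on $N$ vertices and radii $R,R'$ with the following properties.*

1. *Both $\{\|f\|_{w,p}\le R\}$ and $\{\|f\|_{w,p'}\le R'\}$ have minimax risk at most $CL^2N^{1-\kappa}$.*
2. *For every Haar basis, one of the two classes contains a signal on which every shrinkage rule in that basis has risk at least $cN$.*

In per-vertex risk, both classes can therefore be estimated consistently, but shrinkage in a single Haar basis cannot be consistent on both.

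## IV. APPLICATIONS

### A. Hölder and Sobolev signals

Let $\rho$ be any metric on $V$, such as shortest-path distance. Take the complete graph with $w_{xy}=\rho(x,y)^{-\alpha}$ and $p=\infty$. Then $F(R)$ is the Hölder ball
$$\{f:|f(x)-f(y)|\le R\rho(x,y)^\alpha\},$$
and Theorem III.1 applies without a doubling condition.

Next let $\Delta$ be the Laplacian of a connected weighted graph. For $0<\alpha<1$, the formula
$$\Delta^\alpha=c_\alpha\int_0^\infty(\mathrm{Id}-e^{-t\Delta})\,t^{-1-\alpha}\,dt$$
shows that $\Delta^\alpha$ is again such a Laplacian. Hence each class $\{f^\top\Delta^\alpha f\le R^2\}$ with $0<\alpha\le1$ is of type (S) with $p=2$. On these classes, an $O(N)$ Haar transform matches the worst-case risk of the best graph Fourier filter up to logarithmic factors.

### B. Compression

**Corollary IV.1.** *Let $\Psi$ satisfy the conclusions of Theorem III.1. Suppose some orthonormal basis approximates every $f\in F(1)$ by $k\ge1$ terms, depending on $f$, with squared error at most $\varepsilon^2>0$. Then $\Psi$ does so with $CL^8k$ terms and squared error at most $CL^8\varepsilon^2$.*

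*Proof.* Put $R=\sqrt k/\varepsilon$. The competing basis has ideal risk at most $2k$ on $F(R)$, so $m(R)\le CLk$ by (3). Hence $I_\Psi(Rf)\le CL^8k$. Keep the coefficients of $Rf$ that exceed one in absolute value, and rescale. ∎

### C. Unknown exponent

Although one Haar basis cannot serve all exponents, a short list can.

**Corollary IV.2.** *Every connected weighted undirected network has $L+1$ Haar bases such that penalized selection among their coordinate subspaces is minimax within a factor $CL^8$ over all the balls $\{\|f\|_{w,p}\le R\}$, $1\le p\le\infty$, $R>0$.*

*Proof.* Take bases from Theorem III.1 for $1/p_0\in\{0,1/L,\dots,1\}$. Every $p$ has a grid value $p_0$ for which the two seminorms differ by a factor of at most $(N^2)^{1/L}\le4$. With subscripts indicating the exponent,
$$F_p(R)\subseteq F_{p_0}(4R)\subseteq F_p(16R).$$
Also $m_p(16R)\le256\,m_p(R)$, by rescaling and monotonicity of minimax risk in the noise level.

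Given subspaces $U$ and weights $x_U\ge0$ with $\sum e^{-x_U}\le1$, least squares with a penalty that is a suitable constant multiple of $\dim U+x_U$ has risk at most
$$C\big(1+\min_U\{\operatorname{dist}(f,U)^2+\dim U+x_U\}\big)$$
[3]. Apply this to the coordinate subspaces with $x_U=3L(1+\dim U)$. The risk is at most $CL(1+\min_\Psi I_\Psi(f))$, and the claim follows. ∎

## V. DISCUSSION & FUTURE RESEARCH

For each first-order $\ell_p$ class, Haar thresholding loses only logarithmic factors on any network, provided the hierarchy is chosen for that class. The same convex programs supply the hierarchy and, through duality, the matching lower bound.

We have not optimized the powers of $L$, and we make no claim about performance at practical sample sizes. A construction running in time nearly linear in the number of edges would be useful. It also remains open whether some orthonormal basis, necessarily not of Haar type in general, serves all $p$ at once.

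## VI. PROOFS

Given an ordering of $V$, let $\operatorname{jump}(g)$ count the consecutive pairs on which $g$ differs, and put
$$\Pi(f)=\min_g\big\{L(1+\operatorname{jump}(g))+\|f-g\|^2\big\}.$$
In the balanced basis $\Psi$, each consecutive pair lies in the support of at most $L$ nonconstant basis vectors. Thus $g$ has at most $1+L\operatorname{jump}(g)$ nonzero coefficients, and
$$I_\Psi(f)\le\Pi(f).\tag{4}$$

Conversely, order the leaves of any Haar tree $T$ from left to right. Each basis vector has at most three jumps. Keeping the coefficients of $f$ that exceed one in absolute value gives a function $g$ with
$$\operatorname{jump}(g)+\|f-g\|^2\le3I_T(f).\tag{5}$$

### A. Proof of Theorem III.1

Fix $f\in F(R)$. The matrix $K$ chosen in a round has total mass $n/2$, and by (1),
$$\sum_{x,y}K(x,y)|f(x)-f(y)|^q\le\frac n2(R\gamma)^q.$$
In case (S), use $\min\{u^2,1/s\}\le s^{-1}\min\{(\sqrt s|u|)^q,1\}$. In case (M), use $\min\{u^2,1/s\}\le\min\{a|u|,a^2\}$, valid for $|u|\le R$. In either case the round contributes at most $S(R)/2$ to the sum defining $D(f)$.

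Each kernel involves at most $L$ rounds, and its closing matrix contributes at most $n/s<2$. Therefore $D(f)\le CL\,\Gamma(R)$. On the event of Theorem III.2(a), we obtain for every $R$
$$\sup_{F(R)}I_\Psi(f)\le CL^5\Gamma(R),\qquad m(R)\le\sup_{F(R)}\mathbb E\|\hat f_\Psi-f\|^2\le CL^6\Gamma(R).$$
This event has positive probability, so the bound on $m(R)$ holds unconditionally. Lemma VI.1 and $m(R)\ge1$ give $\Gamma(R)\le CL^2m(R)$, which completes the proof. ∎

**Lemma VI.1.** *Every round satisfies $S(R)\le CL^qm(R)$ for all $R>0$.*

*Proof.* Let $\mu$ be the mass at the start of the round. We may assume $\gamma>0$. The objective in (1) is bilinear in $K$ and $d^q$. By the minimax theorem, there is $d\in\mathcal M$ with
$$\sum_{x,y}K(x,y)d(x,y)^q\ge\frac n2\gamma^q\qquad\text{for all }K\in\mathcal K.\tag{6}$$

*A well-spread set.* For as long as possible, remove disjoint sets $Q$ with $d$-diameter less than $\gamma$ and $\mu(Q)\ge s$. Writing $\mu_Q=\mu\mathbf 1_Q$, form the matrix $\sum_Q\mu_Q\mu_Q^\top/\mu(Q)$. If the removed mass were at least $n/2$, a multiple of this matrix would belong to $\mathcal K$ and violate (6). Thus more than $n/2$ mass remains.

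Discard also the vertices with $\mu(x)<n/(4N)$. The remaining set $X$ has $\mu(X)\ge n/4$, and each of its subsets of diameter less than $\gamma$ has mass less than $s$.

*Separated cores.* Put $t=\gamma/(5L)$. Choose $x\in X$, and let $B_i$ be the set of remaining points of $X$ within distance $2ti$ of $x$. Since $\mu(B_0)\ge n/(4N)$ and $2^L\ge4N$, some $i<L$ satisfies $\mu(B_{i+1})\le2\mu(B_i)$. Declare $B_i$ a core, delete $B_{i+1}$, and repeat.

The cores $C_1,C_2,\dots$ have diameter less than $\gamma$. They satisfy
$$d(C_i,C_k)>2t\quad(i\ne k),\qquad\mu(C_i)<s,\qquad\sum_i\mu(C_i)\ge n/8.$$
The functions $\beta_i(x)=(t-d(x,C_i))_+$ have disjoint supports, equal $t$ on their cores, and obey
$$\sum_i|\beta_i(x)-\beta_i(y)|\le d(x,y).\tag{7}$$
Indeed, if $x$ and $y$ lie in the supports of different functions $\beta_i,\beta_k$, the left side is $2t-d(x,C_i)-d(y,C_k)\le d(x,y)$. Otherwise at most one term is nonzero, and each $\beta_i$ is 1-Lipschitz.

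*Boxes inside the class.* If $F(R)$ contains a box
$$\Big\{f_0+\sum_i\omega_ib_i:0\le\omega_i\le1\Big\}$$
with orthogonal $b_i$, then $m(R)\ge c\sum_i\min\{\|b_i\|^2,1\}$. This is the standard hyperrectangle bound [8], obtained from independent two-point priors.

Suppose in addition that $b_i\ge H\ge0$ on a subset $C_i'\subseteq C_i$. Since $\mu\le1$ and $\mu(C_i')<s$, it follows that
$$m(R)\ge c\min\{H^2,1/s\}\sum_i\mu(C_i').\tag{8}$$

*Case (S), with $p\ge2$ or $\sqrt sRt\ge1$.* By (7) and the definition of $\mathcal M$, we may take $f_0=0$ and $b_i=R\beta_i$. Then (8) gives
$$m(R)\ge c\,\frac ns\min\{(\sqrt sRt)^q,1\}.\tag{9}$$

*Case (S), with $p<2$ and $\tau=(\sqrt sRt)^p<1$.* By (7), $\sum_i\|\beta_i\|_{w,p}^p\le1$. Hence the cores satisfying
$$\|\beta_i\|_{w,p}^p\le16\mu(C_i)/n$$
have total mass at least $n/16$. Select such cores one at a time to obtain total mass in $(\tau n/16-s,\ \tau n/16]$. Because the $\beta_i$ are nonnegative with disjoint supports, sums over the selected indices satisfy
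$$\Big\|\sum_i\omega_i\beta_i\Big\|_{w,p}^p\le\sum_i\|\beta_i\|_{w,p}^p\le\tau\qquad(0\le\omega_i\le1).$$
We may therefore take $f_0=0$ and $b_i=\beta_i/(t\sqrt s)$. Now (8) gives $m(R)\ge c(\tau n/(16s)-1)$. Together with $m(R)\ge1$, this again yields (9). Since $t=\gamma/(5L)$, case (S) is proved.

*Case (M).* Let $h$ be a function witnessing $d\in\mathcal M$. By (7), $h+\sum_i\omega_i\beta_i$ is nondecreasing whenever all $\omega_i\in\{0,1\}$.

Put $\tau=\min\{1,Rt/a\}$, so that $t\le\tau\le1$. Covering $[0,1]$ by at most $2/\tau$ intervals of length $\tau$, we find one, $[\alpha,\alpha+\tau]$, such that the sets
$$C_i'=C_i\cap h^{-1}([\alpha,\alpha+\tau])$$
have total mass at least $\tau n/16$.

Clip $h+\sum_i\omega_i\beta_i$ to $[\alpha,\alpha+\tau+t]$ and multiply by $R/(2\tau)$. The result lies in $F(R)$. By disjointness of supports it has the form $f_0+\sum_i\omega_ib_i$, where the $b_i$ have disjoint supports and $b_i=Rt/(2\tau)\ge a/2$ on $C_i'$. Convexity puts the whole box in $F(R)$. Thus (8) gives
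$$m(R)\ge ca^2\tau n=cn\min\{a^2,aRt\}\ge c\,S(R)/(5L).\qquad∎$$

### B. Proof of Theorem III.2

*Part (a).* Lemma VI.2 below provides an event $\mathcal H$, not depending on $f$, with $\mathbb P(\mathcal H)\ge1-1/(2N)$, and an absolute constant $C_1\ge1$, such that
$$\mathbb P\big(\mathcal H\text{ and }\Pi(f)>C_1L(L^2D(f)+u)\big)\le e^{-u}\tag{10}$$
for each fixed $f$ and $u\ge0$. We make this bound uniform in $f$.

*Reduction to bounded signals.* Sort the distinct values of $f$, shorten every gap exceeding $\sqrt L$ to $\sqrt L$, and shift the minimum to zero. The resulting signal $\tilde f$ lies in $[0,NL]^V$ and has $D(\tilde f)=D(f)$. Moreover, $f-\tilde f$ takes the same value at $x$ and $y$ unless $|\tilde f(x)-\tilde f(y)|\ge\sqrt L$.

Let $g$ attain $\Pi(\tilde f)$ and put $e=\tilde f-g$. Every jump of $g+f-\tilde f$ is either a jump of $g$ or a consecutive pair on which $e$ changes by at least $\sqrt L$. There are at most $4\|e\|^2/L$ pairs of the latter kind. Hence, for every ordering,
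$$\Pi(f)\le5\Pi(\tilde f).\tag{11}$$

*A small net.* For $\delta\in\{1,2,4,\dots,2^L\}$, set
$$\mathcal B_\delta=\{f\in[0,NL]^V:D(f)\le\delta\},\qquad P=2C_1L^3\delta.$$
Fix a maximal subset $\mathcal N_\delta\subseteq\mathcal B_\delta$ with pairwise distances greater than $4\sqrt P$. Taking $u=2$ in (10), each of its members has $\Pi(f)\le P$ with probability at least $3/4-e^{-2}>1/2$. Thus some ordering has $\Pi(f)\le P$ for at least half of $\mathcal N_\delta$.

For each such $f$, clip a minimizing $g$ to $[0,NL]$ and round its values to multiples of $1/N$. This gives a step function with at most $P/L$ pieces, within distance $\sqrt P+1\le2\sqrt P$ of $f$. Different members of $\mathcal N_\delta$ give different step functions. Counting endpoints and values,
$$|\mathcal N_\delta|\le2\big(N(N^2L+1)\big)^{P/L},\qquad\text{so}\qquad\log|\mathcal N_\delta|\le CL^3\delta.$$

*Union bound.* Apply (10) to every $f\in\mathcal N_\delta$ with $u=\log|\mathcal N_\delta|+3L$. Outside an event of probability at most
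$$1/(2N)+(L+1)e^{-3L}\le1/N,$$
we have $\Pi\le CL^4\delta$ on $\mathcal N_\delta$ for every $\delta$. The inequality $\Pi(f)\le2\Pi(f')+2\|f-f'\|^2$ and maximality extend this bound to $\mathcal B_\delta$.

Since $1\le D(f)\le2^L$ always, we can choose $\delta$ with $D(f)\le\delta\le2D(f)$. Now (11) and (4) prove part (a).

*Part (b).* For a tree $T$, cut its leaf order into consecutive blocks $B$ with $s_j\le|B|<2s_j$. Put $K_j^T(x,y)=1/|B|$ when $x,y$ lie in the same block $B$, and zero otherwise. This is a kernel at scale $s_j$.

Take $g$ from (5). In the sum defining $D(f)$, a block containing a jump of $g$ contributes at most $|B|/s_j\le2$. Any other block contributes at most $2\sum_{x\in B}(f(x)-g(x))^2$. The total is at most $6I_T(f)$.

The averages $K_j=\mathbb E K_j^T$ are again kernels, and for them $D(f)\le1+6\,\mathbb E I_T(f)$. Apply part (a). ∎

**Lemma VI.2.** *For any kernels $K_j$ at scales $s_j$, there is an event $\mathcal H$ of probability at least $1-1/(2N)$ for which (10) holds.*

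*Proof.* *Coverage.* Let $\mathcal G$ be the event that
$$\frac{k_j}{2N}\le\sum_{z\in Z_j}K_j(x,z)\le\frac{3k_j}{2N}\qquad\text{for all }x\text{ and }1\le j\le J.$$
After multiplication by $s_j$, each sum has independent terms in $[0,1]$ and mean at least $60L$. Chernoff's inequality gives $\mathbb P(\mathcal G^c)\le2NJe^{-5L}\le1/(4N)$.

We have $2^{j-1}\le N/k_j\le2^j$. On $\mathcal G$, therefore, each $z\in Z_j$ with $j\ge1$ satisfies
$$\frac{2^j}3\le M_z\le2^{j+1},\qquad a_j(x,z)\le2^{j+1}K_j(x,z),\qquad\frac{a_j(x,z)}{M_z}\le3K_j(x,z).\tag{12}$$
The bounds on $M_z$ also hold at level zero.

*Cluster sizes.* Condition on centres satisfying $\mathcal G$. By (2),
$$\sum_{z\in Z_j}M_z\,\mathbb P(z^+=z')=M_{z'}.$$
Induction over levels gives $\mathbb E|A_z|=M_z$.

For $z\in Z_j$, expand $\mathbb E|A_z|^r$ as a sum over $r$-tuples of vertices, and expose their ancestral paths up to level $j$ one at a time. Suppose that $i\ge1$ paths have been exposed and all end at $z$. The next path can end at $z$ only by meeting an exposed centre, possibly at level zero.

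Before its first meeting, this path uses only unexposed parent choices. Its conditional probability of first meeting at $z'$ is thus at most its unconditional probability of passing through $z'$. Summed over starting vertices, the latter probability equals $M_{z'}$. Summing over the exposed centres gives at most
$$i\sum_{\ell\le j}2^{\ell+1}\le4r2^j.$$
The first path contributes $M_z\le4r2^j$. Hence $\mathbb E|A_z|^r\le(4r2^j)^r$.

With $r=3L$, Markov's inequality gives $\mathbb P(|A_z|>s_j)\le5^{-3L}$. There are at most $2N$ centres above level zero. Consequently
$$\mathcal H=\mathcal G\cap\{|A_z|\le s_j\text{ for all }j\text{ and }z\in Z_j\}$$
has probability at least $1-1/(2N)$.

*Approximation.* Put $\Delta_z=f(z)-f(z^+)$ and
$$\Lambda=\sum_{j<J}\sum_{z\in Z_j}\min\{s_j\Delta_z^2,1\}.$$
Telescoping along ancestral paths gives
$$f=\sum_{z\in Z_J}f(z)\mathbf 1_{A_z}+\sum_{j<J}\sum_{z\in Z_j}\Delta_z\mathbf 1_{A_z}.$$
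Let $g$ retain the first sum and the terms with $s_j\Delta_z^2>1$. Clusters are intervals, and $|Z_J|\le120L$ because $s_{J+1}>N$. Thus $\operatorname{jump}(g)\le240L+2\Lambda$.

Clusters at the same level are disjoint. On $\mathcal H$, Cauchy–Schwarz over the levels gives $\|f-g\|^2\le J\Lambda$. Therefore
$$\Pi(f)\le CL(L+\Lambda)\qquad\text{on }\mathcal H.\tag{13}$$

*Concentration.* For $z\in Z_j$ with $j\ge1$, define
$$u_z=\sum_xK_j(x,z)\min\{s_j(f(x)-f(z))^2,1\}.$$
These variables are independent and lie in $[0,1]$. Put $U_j=\sum_{z\in Z_j}u_z$, $U_0=0$, and $U=\sum_jU_j$. Then
$$\mathbb EU\le\sum_{j=1}^J\frac{k_js_j}N\,D(f)\le120L^2D(f).$$

Given the centres, $\Lambda$ is also a sum of independent variables in $[0,1]$. Insert the intermediate vertex $x$ of (2), and use
$$\min\{(u+v)^2,1\}\le2\min\{u^2,1\}+2\min\{v^2,1\}.$$
By (12), the step from $z$ to $x$ contributes at most $6U_j$ to the conditional mean at level $j$. Since $\sum_za_j(x,z)/M_z\le3\cdot2^{-j}$, the step from $x$ to $z^+$ contributes at most $24U_{j+1}$. Hence $\mathbb E(\Lambda\mid\text{centres})\le30U$ on $\mathcal G$.

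A sum $W$ of independent $[0,1]$ variables satisfies $\mathbb Ee^{\theta W}\le e^{2\theta\mathbb EW}$ for $0\le\theta\le1$. Applying this twice,
$$\mathbb E\big[\mathbb I_{\mathcal G}\,e^{\Lambda/60}\big]\le\mathbb Ee^U\le e^{240L^2D(f)}.$$
Markov's inequality and (13) give (10). ∎

### C. Proof of Theorem III.3

Let $V=\{1,\dots,n\}^2$, and put
$$\theta=(1/p+1/p')/2,\qquad\eta=(1/p-1/p')/2.$$
Make each row $\{i\}\times\{1,\dots,n\}$ a clique with unit weights. Make each column a star by joining $(1,j)$ to every $(i,j)$, $i\ge2$, with weight $n^\theta$. Set
$$R=2n^\theta N^{1/p},\qquad R'=2(nN)^{1/p'}.$$
The first class contains every $\pm1$ function of $i$ alone. The second contains every $\pm1$ function of $j$ alone.

*Minimax risks.* There are at least $nN/4$ clique edges. For $f$ in the first class, the mean absolute difference across them is at most $R/(nN/4)^{1/p}\le8n^{-\eta}$. Subtracting row means gives $f(i,j)=u(i)+e(i,j)$ with $\|e\|_{\ell_1}\le8Nn^{-\eta}$.

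There are at least $N/2$ star edges. For $f$ in the second class, the mean absolute difference across them is at most $R'/(n^\theta(N/2)^{1/p'})\le4n^{-\eta}$. Thus $f(i,j)=f(1,j)+e(i,j)$ with $\|e\|_{\ell_1}\le4Nn^{-\eta}$.

Order the vertices by rows for the first class and by columns for the second. In each case take $g=f-e\,\mathbb I\{|e|\le1\}$. It has at most $n+2\|e\|_{\ell_1}$ jumps and squared error at most $\|e\|_{\ell_1}$. Hence $\Pi(f)\le CLNn^{-\eta}$. By (3) and (4), both minimax risks are at most $CL^2N^{1-\kappa}$.

*Lower bound.* Fix a Haar tree $T$ and its leaf order. Each of the $N-1$ consecutive pairs differs in row or in column, so at least half differ in the same one of these coordinates. Assigning independent random signs to that coordinate shows that one of the two classes contains a signal $f$ changing by $2$ on at least $(N-1)/4$ consecutive pairs.

If $g$ is constant on such a pair, its squared errors there sum to at least $2$. Each vertex belongs to at most two pairs. Therefore
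$$\operatorname{jump}(g)+\|f-g\|^2\ge(N-1)/4$$
for every $g$, and (5) gives $I_T(f)\ge(N-1)/12$.

Finally, consider a true coefficient $b\ne0$. With probability greater than $0.15$, its noise has sign opposite to $b$ and magnitude at least one. On this event every shrinkage rule has squared error at least $\min\{b^2,1\}$ in that coordinate. Its total risk is consequently at least $0.15\,I_T(f)\ge cN$. ∎
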